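\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Limits of the Shortest-Cycle Method in the\\ Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The tree conjecture for the network creation game with $n$ players and edge
  price $\alpha$ says that no Nash equilibrium has a cycle if $\alpha>n$. It is
  known to hold for $\alpha>2n$. Mamageishvili, Mihal\'ak and M\"uller bounded
  $\alpha$ by a linear program built from simple strategy changes of the
  players on a shortest cycle, and conjectured that these changes give
  $\alpha\le 1.3n$ for every girth. We disprove this, and show that the
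  obstacle remains when arbitrary strategy changes are allowed in any bounded
  neighborhood of the cycle. For every fixed $0<\rho<2.24$, every fixed radius
  $R$ and all large $n$, we construct a network in which, at $\alpha=\rho n$,
  every player within distance $R$ of the unique shortest cycle plays its
  unique best response. Players farther away need not be in equilibrium. Thus
  the equilibrium conditions near a shortest cycle do not imply even the known
  bound $2n$. On the other hand, we prove that the linear program gives
  $\alpha\le 3.25n$ for every girth. The best constant that the method can
  achieve therefore lies between $2.24$ and $3.25$.
\end{abstract}


\section{Introduction}

Fabrikant et al.~\cite{FLMPS} proposed the network creation game to describe
networks that are built by selfish agents without a central authority. The
players are the $n$ vertices of a graph. A strategy $s_i$ of player $i$ is a set
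of other players to which $i$ buys an edge, at price $\alpha>0$ per edge. The
bought edges form an undirected graph $G$, and player $i$ pays
\[
  \alpha\cdot|s_i|+\sum_{v}\dist_G(i,v).
\]
The two terms are its \emph{creation cost} and its \emph{usage cost}. A strategy
is a \emph{best response} if it minimizes this cost when the other strategies
are fixed. In a \emph{Nash equilibrium} everybody plays a best response.

The main structural question about the game is when its equilibria are trees.
The total cost of a tree equilibrium is within a constant factor of the
optimum~\cite{FLMPS}, while for general equilibria this was recently shown to
fail~\cite{ABGL}. Equilibria with cycles exist for $\alpha=n-3$~\cite{MMM}, and
the \emph{tree conjecture} says that there are none for $\alpha>n$. The
threshold above which this is known has been lowered from
$12n\lceil\log n\rceil$~\cite{Albers} to $273n$~\cite{MS}, $65n$~\cite{MMM},
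$17n$~\cite{AM}, $4n-13$~\cite{BL}, $3n-3$~\cite{DV22}, and $2n$~\cite{DV24}.

The most direct way to exclude cycles is to take a shortest one and to find a
player on it who can improve. Mamageishvili, Mihal\'ak and M\"uller~\cite{MMM}
made this systematic. For each girth $c$ they collected the inequalities
obtained by deleting, adding and swapping edges on the cycle into a linear
program, whose value $\rho(c)$ is an upper bound on $\alpha/n$. Their general
bound is $(c-2)/2$, which grows with the girth. By computer they found
$\rho(c)\le1.2$ for $c\le10$, and their experiments with restricted programs for
$c\le15$ peaked at $1.3$. They conjectured that these strategy changes prove
$\alpha\le1.3n$ for all $c$. This would be considerably better than the
bound of Dippel and Vetta~\cite{DV24}. Some support comes from Bil\`o and
Lenzner~\cite{BL}, who used such strategy changes to show $\alpha<2n$ when some
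player buys both of its edges on the cycle (see also~\cite{AM}). To our
knowledge, neither a lower bound above $1.3$ nor any finite upper bound on
$\rho^*:=\sup_c\rho(c)$ was known.

In this paper we show that
\[
  2.24=\frac{56}{25}\ \le\ \rho^*\ \le\ \frac{13}{4}=3.25 .
\]
So the method does give a linear bound, but not the conjectured one. The lower
bound holds for a much larger class of arguments. For every $0<\rho<56/25$ we
find a girth $c$ such that, for every radius $R$ and all sufficiently large $n$,
there is a network with a unique shortest cycle, of length $c$, in which all
players within distance $R$ of this cycle play their unique best response at
$\alpha=\rho n$. The cycle also contains the vertex of smallest usage cost,
which is a common starting point of proofs in this area~\cite{MMM,DV24}. Hence
every proof of the tree conjecture, and already every proof of the bound $2n$,
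has to use the incentives of players that are arbitrarily far from both the
shortest cycle and this vertex.

Our networks are stable only near the cycle. They refute the conjecture
of~\cite{MMM} about the method, and do not contradict the tree conjecture or the
bound $1.3n$ for actual equilibria.


\section{Preliminaries}

We consider connected graphs in which every edge is bought once, and we write
$x^+=\max(x,0)$. Let $C$ be a shortest cycle of $G$. We identify its players
with $\Z_c=\{0,\dots,c-1\}$ in cyclic order. Distances between players of $C$
are the same in $C$ and in $G$. The cycle is \emph{directed} if, possibly after
reversing the numbering, every player $i$ buys the edge $\{i,i+1\}$.

We recall the linear program of~\cite{MMM}. In a \emph{cycle move}, a player $i$
of $C$ either deletes one of the edges it buys on $C$, or it deletes zero, one
or two of them and buys one edge to a vertex of $C$. Such a move $\sigma$ turns
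$C$ into a connected graph $C_\sigma$ and lowers the number of edges bought by
$i$ by some $k_\sigma\in\{-1,0,1\}$. Let $\mathcal D$ be the set of vectors
$d\in\{0,\dots,c-1\}^c$ with at least one zero entry, and put
\[
  f_d(i)=\min_j\bigl(\dist_C(i,j)+d_j\bigr),\qquad
  \delta(\sigma,d)=\min_j\bigl(\dist_{C_\sigma}(i,j)+d_j\bigr)-f_d(i).
\]
We call $\delta(\sigma,d)$ the \emph{increase} caused by $\sigma$. The program
maximizes $\rho$ over $x_d\ge0$ with $\sum_{d\in\mathcal D}x_d=1$, subject to
\begin{equation}\label{eq:lp}
  k_\sigma\cdot\rho\ \le\ \sum_{d\in\mathcal D}\delta(\sigma,d)\,x_d
  \qquad\text{for every cycle move }\sigma .
\end{equation}
Let $\rho(c)$ be its largest value over all choices of buyers for the edges of
$C$.

\begin{lemma}[\cite{MMM}]\label{lem:lp}
  If no player of a shortest cycle, of length $c$, can improve by a cycle move,
  then $\alpha\le\rho(c)\cdot n$.
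\end{lemma}

\begin{proof}
  For a vertex $v$, let $d_j$ be its distance to $j$ in $G$ without the edges of
  $C$. Then $\dist_G(i,v)=f_d(i)$, and a move $\sigma$ of $i$ raises this
  distance by at most $\delta(\sigma,d)$. Subtract $\min_jd_j$ from all entries
  and then cap them at $c-1$. This does not change $\delta(\sigma,d)$, as $C$
  and $C_\sigma$ have diameter at most $c-1$. If $x_d$ is the fraction of
  vertices that end up with the vector $d$, then (\ref{eq:lp}) holds for
  $\rho=\alpha/n$.
\end{proof}


\section{Stable cycles for $\alpha$ up to $2.24n$}

The construction has three steps. We first design the distances from a directed
cycle to a random destination. We then extend them to a neighborhood of the
cycle, and finally we realize them in a graph.

Think of a destination that is reached by leaving the cycle at any vertex of a
non-empty set $X\subseteq\Z_c$. Let $f(i)$ be the distance from $i$ to $X$ on
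the cycle, and let $b(i)=\min\{j\ge0: i-j\in X\}$ be this distance after $i$ has
deleted its edge $\{i,i+1\}$. For a random set $X$ whose distribution is
invariant under rotations, put
\[
  \gamma(k)=\E\,\bigl(b(i)-1-f(i+k)\bigr)^+ .
\]
This is what an edge to $i+k$ is worth to a player $i$ that buys no other edge.
We want $\gamma$ to be maximal at $k=1$, with $\gamma(1)$ as large as possible.

A set of period five has this property with $\gamma(1)=4/5$; this is the value
of the directed $5$-cycle, which appears in~\cite[proof of Lemma~4]{BL}. If the
phase of the set changes from time to time, long edges are worth only $14/25$.
We spend the difference $6/25$ on rare sets with very large periods. These add
$7$ to the value of a long edge for every $6$ that they add to the value of a
short one, which leads to $4/5+6\cdot6/25=56/25$. An edge whose length is tuned
to one period would profit more, so we use many periods of different magnitudes.

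\begin{lemma}\label{lem:set}
  For every $\xi>0$ there is a multiple $c_0$ of $5$ with the following
  property. For every multiple $c$ of $c_0$ there is a rotation-invariant random
  non-empty set $X\subseteq\Z_c$, with rational probabilities, such that
  $\gamma(1)\ge\frac{56}{25}-\xi$ and $\gamma(k)\le\frac{56}{25}+\xi$ for all
  $k\in\Z_c$.
\end{lemma}

\begin{proof}
  All constants hidden in $O(\cdot)$ in this proof are absolute. Let $L$ be odd,
  and let $\|j\|$ be the distance from $j$ to the nearest multiple of $L$. For a
  uniformly random residue class modulo $L$, the function $\gamma$ and its
  average over a period are
  \[
    \gamma_L(k)=\frac1L\sum_{i=0}^{L-1}\bigl(i-1-\|i+k\|\bigr)^+,\qquad
    \bar\gamma_L=\frac1{L^2}\sum_{j=0}^{L-1}\binom{L-1-\|j\|}{2}.
  \]
  In particular,
  \begin{equation}\label{eq:five}
    \bigl(\gamma_5(0),\dots,\gamma_5(4)\bigr)
    =\Bigl(\frac25,\frac45,\frac45,\frac35,\frac15\Bigr),
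    \qquad \bar\gamma_5=\frac{14}{25}.
  \end{equation}
  In general, $\gamma_L(1)=(1+3+\dots+(L-2))/L=(L-1)^2/(4L)$, and $\gamma_L$
  changes by at most one when $k$ changes by one. Comparing the sum for
  $\bar\gamma_L$ with $\int_{L/2}^Lt^2\,dt$, we get
  \begin{equation}\label{eq:large}
    \gamma_L(k)=\frac L4+O(|k|+1),\qquad \bar\gamma_L=\frac{7L}{24}+O(1).
  \end{equation}

  Let $N$ be a large odd number. For $t=0,\dots,N$ put $L_t=5N^{2t}$ and
  $B_t=NL_t$, and let $c_0=B_N$. We represent $k\in\Z_c$ by an integer with
  $|k|\le c/2$. To define a random set $X_t$, cut the cycle into blocks of $B_t$
  consecutive vertices, starting at a uniformly random vertex. In each block
  keep one residue class modulo $L_t$, chosen uniformly and independently. Let
  $\gamma^{(t)}$ be the function $\gamma$ of $X_t$.

  For $X_t$ we always have $f\le b\le2L_t$. With probability at least $1-4/N$,
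  neither $i$ nor $i+k$ is among the first or last $L_t$ vertices of its block.
  Fix such a partition into blocks. Then $b(i)$ and $f(i+k)$ are determined by
  the residue classes of the respective blocks. So the conditional expectation
  of $(b(i)-1-f(i+k))^+$ is $\gamma_{L_t}(k)$ if the two blocks coincide, and
  $\bar\gamma_{L_t}$ if they do not. They coincide if $|k|\le L_t$, and they
  differ if $|k|\ge B_t$. Therefore
  \begin{equation}\label{eq:blocks}
    \gamma^{(t)}(k)=O(L_t/N)+
    \begin{cases}
      \gamma_{L_t}(k)&\text{if }|k|\le L_t,\\
      \bar\gamma_{L_t}&\text{if }|k|\ge B_t,\\
      \text{a convex combination of the two}&\text{otherwise.}
    \end{cases}
  \end{equation}

  Let $X=X_t$ with probability $p_t=144/(25NL_t)$ for $t=1,\dots,N$, and let
  $X=X_0$ with the remaining probability $1-O(N^{-3})$. For $t\ge1$ we have
  $B_{t-1}=L_t/N$, so (\ref{eq:large}) and (\ref{eq:blocks}) give
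  \[
    p_t\,\gamma^{(t)}(k)=
    \begin{cases}
      \frac{36}{25N}+O(N^{-2})&\text{if }|k|<B_{t-1},\\[2pt]
      O(N^{-1})&\text{if }B_{t-1}\le|k|<B_t,\\[2pt]
      \frac{42}{25N}+O(N^{-2})&\text{if }|k|\ge B_t.
    \end{cases}
  \]
  For a given $k$, the middle case occurs for at most one $t$. We add the
  contribution of $X_0$, using (\ref{eq:five}) and (\ref{eq:blocks}). If
  $|k|<B_0$, then $\gamma(k)\le\frac45+\frac{36}{25}+O(1/N)$, with equality for
  $k=1$. If $|k|\ge B_0$, then
  $\gamma(k)\le\frac{14}{25}+\frac{42}{25}+O(1/N)$. Both bounds equal
  $\frac{56}{25}+O(1/N)$.
\end{proof}

We now add a neighborhood. For positive integers $D$ and $M$, the \emph{core}
$H$ consists of a cycle $C$ on $\Z_c$ and, rooted at each vertex of $C$, a
complete $M$-ary tree of depth $D$. Let $\pi(x)=x+1$ for $x\in C$, and let
$\pi(x)$ be the parent of $x$ for all other vertices. Each $x\in H$ buys the
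edge $e_x=\{x,\pi(x)\}$. We define $\pos\colon H\to\Z_c$ by $\pos(x)=x$ on $C$
and $\pos(\pi(x))=\pos(x)+1$.

A \emph{height function} is a map $h\colon H\to\{0,\dots,c+D\}$ with
$h(\pi(x))\le h(x)+1$ for all $x$. It describes a destination that can be
reached from each $x$ by an outer route of length $h(x)$. The distance from $z$
to this destination is
\[
  F(z)=\min_{x\in H}\bigl(\dist_H(z,x)+h(x)\bigr).
\]
Every path in $H-e_w$ that ends in $w$ has the form $x,\pi(x),\dots,w$. Hence
\begin{equation}\label{eq:deleted}
  \min_{x\in H}\bigl(\dist_{H-e_w}(w,x)+h(x)\bigr)=h(w).
\end{equation}
For a random height function, the analogue of $\gamma$ is therefore
\[
  \Gamma(w,z)=\E\,\bigl(h(w)-1-F(z)\bigr)^+ .
\]

\begin{lemma}\label{lem:heights}
  Let $0<\rho<56/25$. There is a $c_0$ such that for every multiple $c$ of $c_0$
  and every $D$ there is an $\varepsilon>0$ with the following property. For
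  every $M$ there is a random height function, with rational probabilities, such
  that for all $w,z\in H$:
  \begin{enumerate}
    \item[(a)] $\Gamma(w,\pi(w))\ge\rho+\varepsilon$;
    \item[(b)] $\Gamma(w,z)\le\rho-\varepsilon$ if $z\ne\pi(w)$;
    \item[(c)] $\E F(z)\ge\E F(0)+\varepsilon$ if $z$ is not the vertex $0$ of
      $C$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Choose a rational $\eta$ with $0<2\eta<\min(\rho,1-25\rho/56)$, and put
  $\xi=\eta/200$. Choose a rational $p$ with
  $|\frac{56}{25}p+\frac3{40}\eta-\rho|\le\xi$. Then $0<p<1-2\eta$. Take $c_0$
  and $X$ from Lemma~\ref{lem:set}, and put $\varepsilon=\xi/(c+D)$. We mix four
  kinds of height functions.

  With probability $p$, let $h(x)=b(\pos(x))$. This is a height function because
  $b(i+1)\le b(i)+1$. We claim that $F(z)=f(\pos(z))$. The inequality ``$\ge$''
  holds because $b\ge f$ and $\pos$ maps edges to edges. For ``$\le$'', take for
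  $x$ either $z$ or the first vertex of $z,\pi(z),\pi^2(z),\dots$ with position
  in $X$. So this kind contributes $p\,\gamma(\pos(z)-\pos(w))$ to
  $\Gamma(w,z)$.

  The second kind breaks the ties in favor of $\pi(w)$. With probability $\eta$,
  choose a uniformly random residue $j$ modulo $5$, and put each $x$ with
  $\pos(x)\equiv j$ into a set $Y$, independently with probability $1/2$. Let
  $h(x)=0$ if $x\in Y$, let $h(x)=2$ if $\pi(x)\in Y$, and let $h(x)=1$
  otherwise. This is a height function, as $x\in Y$ implies $h(\pi(x))=1$. Here
  $F$ is $0$ on $Y$ and $1$ elsewhere, so $(h(w)-1-F(z))^+$ is the indicator of
  $\pi(w),z\in Y$. The contribution to $\Gamma(w,z)$ is $\eta/10$ for
  $z=\pi(w)$, and at most $\eta/20$ for all other $z$.

  With probability $\varepsilon$, let $h=F=\dist_H(\cdot,0)$. This contributes
  between $0$ and $\xi$. With the remaining probability let $h=0$, which
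  contributes nothing.

  In total, $\Gamma(w,\pi(w))\ge\rho+\eta/40-2\xi$, and
  $\Gamma(w,z)\le\rho-\eta/40+3\xi$ for $z\neq\pi(w)$. As $\eta/40=5\xi$, this
  gives (a) and (b). For every kind but the third, $\E F(z)$ does not depend on
  $z$. This gives (c).
\end{proof}

It remains to realize the outer routes. We cannot attach a long path directly to
a vertex $x$, because its first players would be close to $C$ and could have
improving moves. Instead, the route of $x$ descends to a random bottom vertex of
the tree below $x$ and leaves the core there. If $M$ is large, any given vertex
is rarely affected by the descents of the others.

\begin{theorem}\label{thm:local}
  For every $0<\rho<56/25$ there is a $c_0$ such that the following holds for
  every multiple $c$ of $c_0$, every integer $R\ge0$, and all
  $n\ge n_0(\rho,c,R)$. In the game with $n$ players and $\alpha=\rho n$ there
  is a strategy vector with a connected graph $G$ such that
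  \begin{enumerate}
    \item[(i)] $G$ has a unique shortest cycle $C$, and its length is $c$;
    \item[(ii)] every player within distance $R$ of $C$ plays its unique best
      response;
    \item[(iii)] the vertex of smallest usage cost is unique and lies on $C$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Put $D=R+1$ and $\Lambda=c+4D$. Let $M$ be large, and take $H$, $\varepsilon$
  and the random function $h$ from Lemma~\ref{lem:heights}. Constants hidden in
  $O(1/M)$ depend only on $c$ and $D$. For every $x\in H$ choose, uniformly and
  independently of $h$, a vertex $r(x)$ of depth $D$ in the tree below $x$; if
  $x$ has depth $D$, then $r(x)=x$. All probabilities are rational, so the
  distribution of $(h,r)$ is given by a finite list $\Omega$ of equally likely
  outcomes $(h_\omega,r_\omega)$. By repeating the list we may assume
  $|\Omega|\ge M$.

  \emph{The graph.} For each $\omega\in\Omega$ add a new vertex $u_\omega$,
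  called a \emph{hub}. For each $x\in H$, join $r_\omega(x)$ to $u_\omega$ by a
  \emph{connecting path} with new inner vertices and of length
  \[
    \Lambda+h_\omega(x)-\dist_H(x,r_\omega(x))\ \ge\ \Lambda-D .
  \]
  Attach the remaining players as leaves to the hubs, as evenly as possible.
  Every new edge is bought by an endpoint outside $H$. A cycle other than $C$
  contains a whole connecting path, and $\Lambda-D>c$. This proves (i). The
  players within distance $R$ of $C$ are the vertices of $H$ of depth less than
  $D$. For $w\in H$, the graph $G_w=G-e_w$ is connected, since every hub is
  joined to a vertex below $w$ and to the trees of all vertices of $C$.

  \emph{Distances to the hubs.} Every $z\in H$ reaches $u_\omega$ in $G_z$ by
  its own route, within $\Lambda+c+D$ steps. A path between two hubs has length
  at least $2(\Lambda-D)>\Lambda+c+D$. So a shortest path from $z$ to $u_\omega$
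  meets no other hub, and
  \begin{equation}\label{eq:hub}
    \dist_G(z,u_\omega)=\Lambda+\min_{x\in H}
    \bigl(\dist_H(z,r_\omega(x))-\dist_H(x,r_\omega(x))+h_\omega(x)\bigr).
  \end{equation}
  The same formula holds for $G_z$, with the first distance in the minimum taken
  in $H-e_z$.

  Call $\omega$ \emph{bad for $z$} if for some $x$ the vertices $z$ and
  $r_\omega(x)$ lie in the subtree of the same child of $x$. Only the at most
  $D$ proper ancestors of $z$ in its tree can be such an $x$, so at most a
  fraction $D/M$ of $\Omega$ is bad for $z$. If $\omega$ is not bad for $z$,
  then for every $x$ all paths in $H$ from $z$ to $r_\omega(x)$ pass through
  $x$, and the descent from $x$ to $r_\omega(x)$ avoids $e_z$. In this case
  (\ref{eq:hub}) and (\ref{eq:deleted}) give
  \begin{equation}\label{eq:good}
    \dist_G(z,u_\omega)=\Lambda+F_\omega(z),\qquad
    \dist_{G_z}(z,u_\omega)=\Lambda+h_\omega(z).
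  \end{equation}

  Now let $z\notin H$. If $z$ is an inner vertex of a connecting path, let $z'$
  be the end of this path in $H$. Otherwise let $z'$ be any vertex of depth $D$.
  The vertex $z$ belongs to exactly one hub, and a path from $z$ to another hub
  passes through $z'$ or through the hub of $z$. In the second case it is longer
  than $\Lambda+c+D$. Hence
  \begin{equation}\label{eq:outside}
    \dist_G(z,u_\omega)\ge1+\dist_G(z',u_\omega)
    \qquad\text{for all but one }\omega\in\Omega .
  \end{equation}

  \emph{Best responses.} Let $w\in H$ have depth less than $D$. It buys only the
  edge $e_w$. For $z\neq w$ put
  \[
    \gain(z)=\sum_v\bigl(\dist_{G_w}(w,v)-1-\dist_{G_w}(z,v)\bigr)^+ .
  \]
  A shortest path from $w$ uses only one edge at $w$. Thus, compared with the
  empty strategy, a strategy $S$ changes the cost of $w$ by at least
  $\sum_{z\in S}(\alpha-\gain(z))$, with equality if $|S|\le1$. For (ii) it is
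  therefore enough to show
  \begin{equation}\label{eq:goal}
    \gain(\pi(w))>\alpha>\gain(z)\qquad\text{for all }z\ne w,\pi(w).
  \end{equation}
  Let $n\to\infty$ with everything else fixed. Distances stay bounded, and all
  but a bounded number of players are leaves at hubs. So, uniformly in $z$,
  \[
    \frac{\gain(z)}n=\frac1{|\Omega|}\sum_{\omega\in\Omega}
    \bigl(\dist_{G_w}(w,u_\omega)-1-\dist_{G_w}(z,u_\omega)\bigr)^+ +o(1),
  \]
  and each summand lies between $0$ and $\Lambda+c+D$.

  For $z=\pi(w)$ the summand equals
  $\dist_{G_w}(w,u_\omega)-\dist_G(w,u_\omega)$. Unless $\omega$ is bad for $w$,
  this is $h_\omega(w)-F_\omega(w)\ge(h_\omega(w)-1-F_\omega(\pi(w)))^+$. So the
  average is at least $\Gamma(w,\pi(w))-O(1/M)$. For all other $z$ we use
  $\dist_{G_w}(z,\cdot)\ge\dist_G(z,\cdot)$. If $z\in H$, the average is at most
  $\Gamma(w,z)+O(1/M)$ by (\ref{eq:good}). If $z\notin H$, it is at most
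  $\Gamma(w,z')+O(1/M)$ by (\ref{eq:outside}), and $z'\ne\pi(w)$ because $z'$
  has depth $D$. Since $\varepsilon$ does not depend on $M$, parts (a) and (b)
  of Lemma~\ref{lem:heights} give (\ref{eq:goal}) if we choose first $M$ and
  then $n$ large enough.

  \emph{Usage costs.} The usage cost of a vertex $z$, divided by $n$, is
  $1+|\Omega|^{-1}\sum_\omega\dist_G(z,u_\omega)+o(1)$. For $z\in H$ this is
  $1+\Lambda+\E F(z)+O(1/M)+o(1)$ by (\ref{eq:good}). For $z\notin H$ it exceeds
  the value of $z'$ by at least $1-O(1/M)-o(1)$, by (\ref{eq:outside}). Now
  Lemma~\ref{lem:heights}(c) gives (iii).
\end{proof}

Together with Lemma~\ref{lem:lp}, this refutes the conjecture of~\cite{MMM}.

\begin{theorem}\label{thm:lower}
  We have $\limsup_{c\to\infty}\rho(c)\ge56/25$.
\end{theorem}

Our cycles have length at least $5N^{2N+1}$, far beyond the range $c\le15$ of
the experiments in~\cite{MMM}. We have not tried to minimize this length.


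\section{An upper bound for cycles of any length}

In this section we bound $\rho(c)$ by an explicit combination of the
inequalities (\ref{eq:lp}). Deleting an edge causes an increase of at most
$c-2$, so $\rho(c)\le3$ for $c\le5$. From now on let $c\ge6$. We fix
$d\in\mathcal D$ and write $f=f_d$. Note that $|f(i+1)-f(i)|\le1$.

\begin{lemma}\label{lem:routes}
  \begin{enumerate}
    \item[(a)] Let player $i$ delete one or two edges of $C$ and buy an edge to
      $j$. Suppose that for each deleted edge $\{i,i'\}$, some shortest path in
      $C$ from $j$ to $i'$ avoids the deleted edges. Then the increase is at
      most $1+f(j)-f(i)$.
    \item[(b)] Let $C$ be directed, let $f(p+1)\ge f(p)$, and let $i=p+s$ with
      $s\ge0$. If $i$ deletes or swaps its edge, the increase is at most
      $f(p)+s-f(i)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  (a) Take a shortest path in $C$ from $j$ to a vertex $t$. If it uses a deleted
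  edge, consider the vertex after the last such edge. If this is $i$, the rest
  of the path leads from $i$ to $t$. If it is some $i'$, reroute the part before
  it. In all cases the new distance from $i$ to $t$ is at most $1+\dist_C(j,t)$.

  (b) Let $f(p)=\dist_C(p,t)+d_t$. As $f(p+1)\ge f(p)$, a shortest path from $p$
  to $t$ is trivial or runs backwards. So $i$ reaches $t$ by at most
  $s+\dist_C(p,t)$ backward steps, and its first arrival at $t$ does not need
  the edge $\{i,i+1\}$.
\end{proof}

The next lemma is the argument of Bil\`o and Lenzner~\cite[Lemma~12]{BL} (see
also \cite[Lemma~3]{DV24}), written for the linear program.

\begin{lemma}\label{lem:undirected}
  If $C$ is not directed, then (\ref{eq:lp}) implies $\rho\le2$.
\end{lemma}

\begin{proof}
  Some player, say $0$, buys both of its edges. Let $u$ be the buyer of the edge
  $\{\lfloor c/2\rfloor,\lfloor c/2\rfloor+1\}$. Player $0$ can replace its two
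  edges by an edge to $u$, and $u$ can swap this edge for an edge to $0$.
  Lemma~\ref{lem:routes}(a) applies to both moves, since the required arcs have
  length at most $c/2$. For every $d$ the two increases sum to at most $2$.
  Adding the two inequalities (\ref{eq:lp}) gives $\rho\le2$.
\end{proof}

Let $C$ now be directed. Let $\Delta$ be the sum, over all players, of the
increase caused by deleting the player's edge. For $2\le k\le\lceil c/2\rceil$,
let $S_k$ be the corresponding sum for swapping $\{i,i+1\}$ for $\{i,i+k\}$, and
let $S_1=0$. Lemma~\ref{lem:routes}(a) applies to all these swaps. Put
\[
  W=\frac1c\Bigl(\sum_{k=1}^{\lfloor c/2\rfloor}S_k
  +\sum_{k=1}^{\lceil c/2\rceil}S_k\Bigr).
\]
Our goal is to prove, for every $d$, that
\begin{equation}\label{eq:dual}
  \Delta+\frac74S_2+\frac52S_3+6W\ \le\ \frac{13}4\,c .
\end{equation}

We call the edge $(i,i+1)$, with head $i+1$, \emph{descending}, \emph{flat} or
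\emph{ascending} if $f(i+1)-f(i)$ is $-1$, $0$ or $1$. Between any two
consecutive values of $f$ there are equally many descending and ascending edges,
and we match them arbitrarily. We partition the edges into \emph{tents}. Each
maximal run of $m\ge1$ consecutive descending edges forms a tent, together with
the $m$ matched ascending edges and, if it is flat, the edge just before the
run. This tent has size $L=2m$ or $L=2m+1$. Each remaining flat edge is a tent
of size $L=1$, with $m=0$. We assign every player to the tent of its edge.

\begin{lemma}\label{lem:short}
  The players of a tent of size $L$ contribute to
  $\Delta+\frac74S_2+\frac52S_3$ at most $\frac74L$ if $L\le18$, and at most
  $\frac74L+Q(L)$ if $L\geq19$, where $Q(L)=(2L^2-45L+157)/8$.
\end{lemma}

\begin{proof}
  If the edge of a player is not descending, none of its increases is positive,
  by Lemma~\ref{lem:routes}(b) with $s=0$. Let the run of the tent end at the
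  vertex $q$, and consider the player $q-x$, where $1\le x\le m$. We have
  $f(q-x)=f(q)+x$ and $f(q-m-1)=f(q)+L-m-1$. By Lemma~\ref{lem:routes}(b) with
  $p=q-m-1$, a deletion or swap of this player causes an increase of at most
  $L-2x$. These numbers sum to $m(L-1-m)\le(L-1)^2/4$.

  By Lemma~\ref{lem:routes}(a), the same player contributes at most $1+|x-k|-x$
  to $S_k$. This sums to $2-m$ for $k=2$, and to $6-2m$ for $k=3$ and $m\ge2$.
  If $m\ge2$ and the tent has a flat edge, the buyer of that edge contributes at
  most $-1$ to $S_3$. We obtain the following upper bounds.
  \[
    \begin{array}{c|cccc}
             & L\le2 & L=3 & L=4 & L\ge5\\ \hline
      \Delta & 0 & 1 & 2 & (L-1)^2/4\\
      S_2    & 0 & 1 & 0 & (5-L)/2\\
      S_3    & 0 & 1 & 2 & 6-L
    \end{array}
  \]
  For $L\le4$ the weighted sum is at most $\frac74L$. For $L\ge5$ it equals
  $\frac74L+Q(L)$, and $Q(L)<0$ for $5\le L\le18$.
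\end{proof}

The long swaps have to pay for $Q(L)$. To estimate $W$, let $J\in\Z_c$ be
uniformly random, and let $I=J-k$, where $k$ is chosen independently with
probability $\kappa_k/c$. Here $\kappa$ is the sum, over $K=\lfloor c/2\rfloor$
and $K=\lceil c/2\rceil$, of the weights $\frac12,1,\dots,1,\frac12$ on
$k=0,1,\dots,K$. Then $I$ is uniform too, and $\kappa_k+\kappa_{-k}=2$ for all
$k\in\Z_c$. Writing $\mu(A)=|A|/c$ and $[A,B]=\Pr(I\in A,\,J\in B)$, we get
$[A,B]+[B,A]=2\mu(A)\mu(B)$. Consequently,
\begin{equation}\label{eq:pairs}
  [A,B]\le2\mu(A)\mu(B),\qquad [A,A]=\mu(A)^2,\qquad
  [A,\Z_c\setminus A]=\mu(A)(1-\mu(A)).
\end{equation}

\begin{lemma}\label{lem:window}
  We have
  $\displaystyle\frac Wc\le\frac14-
  \E\,\Bigl(\Bigl\lceil\frac{f(I)-f(J)}2\Bigr\rceil-1\Bigr)^+$.
\end{lemma}

\begin{proof}
  For integers $x\ge-1$ put $\vartheta(x)=\lceil x/2\rceil$ and
  $\Psi(x)=x(x+1)/4$. For $x\le-1$ put $\vartheta(x)=x+1$ and
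  $\Psi(x)=-(x+1)/2$. Fix $j$, and write $x_i=f(j)-f(i)$. Let $\delta_i$ be the
  increase when $i$ swaps its edge to $j$, for $j-\lceil c/2\rceil\le i<j$, with
  $\delta_{j-1}=0$. By Lemma~\ref{lem:routes}, $\delta_i\le1+x_i$, and
  $\delta_i\le\min(0,1+x_i)$ if the edge of $i$ is not descending. It follows
  that
  \[
    \delta_i\le\frac{\vartheta(x_i)+\vartheta(x_{i+1})}2
    +\Psi(x_{i+1})-\Psi(x_i).
  \]
  Indeed, the right-hand side equals $1+x_i$ for a descending edge
  ($x_{i+1}=x_i+1$), it equals $\min(0,1+x_i)$ for an ascending edge, and it
  equals $\vartheta(x_i)\ge\min(0,1+x_i)$ for a flat edge.

  Sum over $i=j-K,\dots,j-1$. The terms with $\Psi$ add up to
  $\Psi(0)-\Psi(x_{j-K})\le0$. Summing further over $j$ and both values of $K$
  gives $W/c\le\E\,\vartheta(x)$, where $x=f(J)-f(I)$. Now
  $\vartheta(x)=\lceil x/2\rceil-(\lceil-x/2\rceil-1)^+$. Since $\E x=0$, we
  have $\E\lceil x/2\rceil=\frac12\Pr(x\text{ is odd})$. This is at most
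  $\frac14$, by (\ref{eq:pairs}) applied to the sets where $f$ is even and odd.
\end{proof}

For a function $g\colon\Z_c\to\Z$ and $y\in\Z$, let
$v_y(g)=\mu(g>y)\,\mu(g\le y)$.

\begin{lemma}\label{lem:cuts}
  For every $g\colon\Z_c\to\Z$ there are weights $\lambda_y$, of which three are
  $0$, one is $\frac12$ and all others are $1$, such that
  $\E\,(g(I)-g(J)-1)^+\ge\sum_y\lambda_yv_y(g)$.
\end{lemma}

\begin{proof}
  Write $v_y=v_y(g)$. By (\ref{eq:pairs}), $\E\,(g(I)-g(J))^+=\sum_yv_y$. The
  left-hand side is therefore $\sum_yv_y-\Pr(g(I)>g(J))$. After shifting $g$ we
  may assume that $p=\mu(g\ge1)$ and $q=\mu(g\le-1)$ are at most $\frac12$. Put
  $z=1-p-q$, $p'=\mu(g\ge2)$, $q'=\mu(g\le-2)$ and $t=\min(p',q')$. We split the
  event $g(I)>g(J)$ into three parts, and use (\ref{eq:pairs}) for each.
  \begin{itemize}
    \item The part with $g(J)\ge1$ has probability at most
      $[g\ge2,\,g\ge1]\le p'^2+2p'(p-p')=v_1-p'(1-2p)$.
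    \item In the same way, the part with $g(I)\le-1$ has probability at most
      $v_{-2}-q'(1-2q)$.
    \item The rest has probability $v_0+v_{-1}-[g\ge1,\,g\le-1]$.
  \end{itemize}
  Moreover, $[g\ge1,\,g\le-1]\ge q(1-q)-2zq=q(p-z)$. As this probability is
  non-negative and $0\le t\le q$, it is also at least $t(p-z)$. Altogether,
  \[
    \Pr(g(I)>g(J))\le v_{-2}+v_{-1}+v_0+v_1-2tz-t(p-z).
  \]
  Finally, $2tz+t(p-z)=t(1-q)\ge t/2\ge\frac12\min(v_1,v_{-2})$.
\end{proof}

\begin{lemma}\label{lem:long}
  We have $6W\le\frac32c-\sum Q(L)$, where the sum is over all tents of size
  $L\ge19$.
\end{lemma}

\begin{proof}
  Both $g=\lfloor f/2\rfloor$ and $g=\lceil f/2\rceil$ satisfy
  $g(I)-g(J)\le\lceil(f(I)-f(J))/2\rceil$. Their sets $\{g>y\}$ are the sets
  $\{f>y\}$ with $y$ odd and with $y$ even, respectively. Averaging
  Lemma~\ref{lem:cuts} over these two functions and using
  Lemma~\ref{lem:window}, we get
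  \[
    6W\le\frac32c-3\sum_y\lambda_y\,c\,v_y(f),
  \]
  where now six weights are $0$, two are $\frac12$, and all others are $1$.

  Every vertex is the head of one edge, so the heads of the tents partition
  $\Z_c$. For a tent of size $L$, let $e_y$ be the number of its heads with
  $f\le y$. By concavity of $u\mapsto u(1-u)$,
  \[
    c\,v_y(f)\ge\sum_{\text{tents}}\frac{e_y(L-e_y)}L .
  \]
  All terms are non-negative, so it suffices to show
  $3\sum_y\lambda_ye_y(L-e_y)/L\ge Q(L)$ for a tent with $L\ge19$.

  Up to a common shift, its descending edges have heads with values
  $0,\dots,m-1$, its ascending edges have heads with values $1,\dots,m$, and the
  head of its flat edge, if any, has value $m$. So the non-zero terms are
  \[
    \frac{e(L-e)}L=\frac L4-\frac{(L-2e)^2}{4L},\qquad e=1,3,\dots,2m-1 .
  \]
  Their sum is $(L^2-1)/12$ for odd $L$ and $(L^2+2)/12$ for even $L$. The
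  $m\ge9$ numbers $L-2e$ are at least $4$ apart. Hence the squares of any six of
  them sum to at least $280$, and the squares of any eight to at least $672$.
  The weights remove at most half the sum of the six largest terms plus half the
  sum of the eight largest terms, which is at most $7L/4-119/L$. Therefore
  \[
    3\sum_y\lambda_y\frac{e_y(L-e_y)}L-Q(L)
    \ge\frac{L^2-1}4-\frac{21L}4+\frac{357}L-Q(L)
    =\frac{3L^2-159L+2856}{8L}.
  \]
  The numerator has negative discriminant, so this is positive.
\end{proof}

\begin{theorem}\label{thm:upper}
  For every $c\ge3$ we have $\rho(c)\le13/4$. In particular, if no player of a
  shortest cycle of a connected network can improve by a cycle move, then
  $\alpha\le3.25n$.
\end{theorem}

\begin{proof}
  We may assume that $c\ge6$ and, by Lemma~\ref{lem:undirected}, that $C$ is
  directed. The sizes of the tents sum to $c$, so Lemmas~\ref{lem:short}
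  and~\ref{lem:long} add up to (\ref{eq:dual}). Average (\ref{eq:dual}) with the
  weights $x_d$ of a feasible solution. By (\ref{eq:lp}), the average of
  $\Delta$ is at least $c\rho$, and the averages of $S_2$, $S_3$ and $W$ are
  non-negative. Hence $\rho\le13/4$. The last claim follows from
  Lemma~\ref{lem:lp}.
\end{proof}

For Nash equilibria, Theorem~\ref{thm:upper} is weaker than the bound $2n$
of~\cite{DV24}. By Theorem~\ref{thm:local} this is unavoidable for a statement
that assumes stability only near the cycle. We leave open the exact value of
$\rho^*$ in the interval $[2.24,\,3.25]$.


\end{document}
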